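\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{leftmargin=6mm,topsep=2pt,itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\GML}{\textup{GML}}
\newcommand{\HE}[1]{\textup{HE-GNN-}#1}
\newcommand{\bd}{\textup{bd}}
\newcommand{\er}{\textup{er}}
\newcommand{\lab}{\textup{lab}}
\newcommand{\emb}{\textup{emb}}
\newcommand{\cls}{\textsf{\textup{cls}}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\deps}{\mathit{deps}}
\newcommand{\Ego}{\mathfrak{E}}
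\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}

\title{Bridge-Depth Characterizes the Expressiveness of\\ Graph Neural Networks with\\ Hierarchical Node Individualization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soeteman and ten Cate proved that Hierarchical Ego Graph Neural Networks (HE-GNNs) of nesting depth $d$ separate the same nodes as graded hybrid logic with $d$ nested binders. We strengthen their theorem to an exact combinatorial characterization. Two nodes are indistinguishable at depth $d$ if and only if they have the same homomorphism counts from all rooted graphs of ego-rank at most $d$, and no other rooted graph can be counted at this depth. Ego-rank turns out to be a rooted form of \emph{bridge-depth}, a parameter from the theory of kernelization. On whole graphs, depth $d$ corresponds exactly to patterns of bridge-depth at most $d+1$. For Boolean combinations of conjunctive queries, we also remove the degree bound from the translation of networks into logic, with no loss in depth. These results settle the open comparisons of HE-GNNs with Individualization-Refinement, higher-order GNNs and ordered subgraph aggregation networks.
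\end{abstract}

\section{Introduction}

The separating power of message-passing graph neural networks (GNNs) has three well-known descriptions. It equals that of the Weisfeiler-Leman test (WL)~\cite{morris,xu}, of graded modal logic~\cite{barcelo20}, and of homomorphism counts from trees~\cite{dvorak,dgr}. Higher-order GNNs correspond in the same way to $k$-WL, to the counting logic $\mathsf C^{k+1}$, and to patterns of tree-width at most $k$. These pattern classes are maximal, in that no further pattern can be counted~\cite{neuen}. A maximal pattern class says exactly which substructures a model can count, and it reduces comparisons between models to questions about graphs.

Soeteman and ten Cate~\cite{st} introduced \emph{Hierarchical Ego GNNs} (HE-GNNs), which nest node individualization and message passing. Their main theorem identifies the separating power of depth-$d$ networks with that of the graded hybrid logic $\GML(\down^d)$. Its proof translates networks into formulas over graphs of bounded degree. They also proposed small \emph{ego-rank} as a sufficient condition for counting a pattern, and left open whether it is necessary. In this work we determine the maximal pattern class at every depth. Our contributions are the following.
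\begin{itemize}
\item We prove that depth-$d$ HE-GNNs, $\GML(\down^d)$, and homomorphism counts from rooted graphs of ego-rank at most $d$ have the same separating power, and that this pattern class is maximal (Theorem~\ref{thm:main}). For whole graphs, the maximal class consists of the graphs of bridge-depth at most $d+1$ (Theorem~\ref{thm:graphs}).
\item We derive uniform characterizations over graphs of unbounded degree. We find the least depth that computes any given subgraph count. We also show that a Boolean combination of conjunctive queries is computed at depth $d$ exactly when it is definable in $\GML(\down^d)$ (Theorems~\ref{thm:linear} and~\ref{thm:boolean}).
\item We show that no fixed number of rounds of Individualization-Refinement, and no fixed order of ordered subgraph aggregation, subsumes HE-GNNs of depth one. Conversely, subsuming ordered subgraph aggregation of order $k$ takes depth exactly $k+1$, and no fixed depth subsumes $2$-WL.
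\end{itemize}

\paragraph{Related work}
Kuusisto and Lutz~\cite{survey} survey logical characterizations of GNNs, including HE-GNNs. Characterizations by homomorphism counts go back to Lov\'asz~\cite{lovasz}. Maximal pattern classes were introduced by Roberson~\cite{roberson} under the name \emph{homomorphism distinguishing closed}. Examples include the classes of bounded tree-width~\cite{neuen} and bounded tree-depth~\cite{grohe,adler}; see~\cite{ns} for more. Bridge-depth was introduced by Bougeret, Jansen and Sau~\cite{bjs} to classify kernels for vertex cover. We know of no earlier link between it and logic or GNNs.

Three results are closest to ours. Zhang et al.~\cite{zhang24} found maximal pattern classes for several subgraph GNNs and local GNNs, which do not nest message passing as HE-GNNs do. Comer~\cite{comer} characterized hybrid logic by homomorphism counts, without a bound on the binders. Schindling~\cite{schindling} characterized the counting logics with restricted requantification of Ra{\ss}mann, Schindling and Schweitzer~\cite{rss}. There a variable can be bound to any node while the other variables keep their values. The binder $\down$ can only name the current node, and Theorem~\ref{thm:osan} shows that this difference matters.

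Our proofs use several established methods. Formulas are turned into homomorphism counts by Dvo\v{r}\'ak's interpolation argument~\cite{dvorak}. The lower bounds use a version of the Cai-F\"urer-Immerman graphs~\cite{cfi,furer}, Roberson's analysis of their homomorphism counts~\cite{roberson}, and the view of the twisted edge as a robber evading cops~\cite{dr,neuen}. The main new ingredients are the connection with bridge-depth and an explicit evasion strategy based on it.

\section{Background and notation}\label{sec:background}

\paragraph{Graphs}
Graphs are finite, simple and undirected. Each node $v$ carries a set of labels $\lab(v)\subseteq P$, where $P$ is finite and may be empty. We write $N(v)$ for the set of neighbors of $v$, and identify node sets with the subgraphs they induce. A \emph{pointed graph} $(G,v)$ has a distinguished node, and it is \emph{rooted} if $G$ is connected. For a fresh label $x$, the graph $G[x\mapsto v]$ is $G$ with $x$ added at $v$ only.

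A \emph{homomorphism} $h$ preserves edges, satisfies $\lab(w)\subseteq\lab(h(w))$, and preserves the distinguished node if there is one. We write $\hom(F,G)$ and $\hom((F,u),(G,v))$ for the numbers of homomorphisms. When we identify nodes, we unite their labels and merge parallel edges.

\paragraph{Hierarchical Ego GNNs}
A GNN is a finite sequence of layers. Each layer replaces the real vector $\emb(v)$ at every node by $\textsc{com}(\emb(v),\textsc{agg}\multiset{\emb(w)\mid w\in N(v)})$, for arbitrary functions $\textsc{com}$ and $\textsc{agg}$. A HE-GNN of depth $0$ is a GNN. A HE-GNN of depth $d>0$ consists of an \emph{inner} HE-GNN of depth $d-1$ and an \emph{outer} GNN. For each node $v$, the inner network is run with an extra input coordinate that is $1$ at $v$ and $0$ elsewhere, and its output at $v$ is appended to $\emb(v)$. The outer GNN is then run on these extended vectors.

The input to a network is the $0/1$ encoding of the labels. A network \emph{computes} a function $f$ if its output is $f(G,v)$ on \emph{every} pointed graph $(G,v)$. Let $\HE{d}$ be the set of $0/1$-valued functions, or \emph{classifiers}, computed at depth $d$. Finitely many networks of depth at most $d$ can be run in parallel by one network of depth $d$~\cite[Corollary~B.4]{st}.

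\paragraph{Graded hybrid logic}
Formulas are given by $\phi::=\top\mid p\mid x\mid\neg\phi\mid\phi\land\phi\mid\Diamond^{\geq k}\phi\mid\down x.\phi$, where $p\in P$ and $x$ is a variable. Free variables are read as labels. The formula $\Diamond^{\geq k}\phi$ holds at $v$ if $\phi$ holds at $k$ or more neighbors of $v$, and $\Diamond$ abbreviates $\Diamond^{\geq1}$. The binder is interpreted by $G,v\models\down x.\phi$ iff $G[x\mapsto v],v\models\phi$; we assume that bound variables are fresh. $\GML(\down^d)$ consists of the sentences with at most $d$ nested binders, and $\GML=\GML(\down^0)$.

\paragraph{Separating power}
For a set $S$ of functions or sentences, $\rho(S)$ is the relation that holds between two pointed graphs when all members of $S$ agree on them. The following is the main theorem of~\cite{st}.

\begin{theorem}[{\cite[Theorem~3.4 and Appendix~B]{st}}]\label{thm:st}
Every $\GML(\down^d)$ sentence defines a classifier in $\HE{d}$. For every classifier in $\HE{d}$ and every $\Delta$, some $\GML(\down^d)$ sentence agrees with it on all graphs of degree at most $\Delta$. Hence $\rho(\HE{d})=\rho(\GML(\down^d))$.
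\end{theorem}

We write $\sim_d$ for this relation. Every real-valued function computed at depth $d$ is $\sim_d$-invariant, because one more layer can test it for equality with a constant. For graphs, we write $G\equiv_dG'$ if every classifier in $\HE{d}$ accepts equally many nodes of $G$ and of $G'$. Equivalently, every $\GML(\down^d)$ sentence holds at equally many nodes of the two graphs.

\paragraph{Ego-rank}
Let $(F,u)$ be a rooted graph. For a function $\dep:V(F)\to V(F)\cup\{\bot\}$, let $\deps(w)$ be the set of nodes in the sequence $\dep(w),\dep(\dep(w)),\dots$, which stops if it reaches $\bot$. Consider the conditions:
\begin{enumerate}[label=(D\arabic*),leftmargin=11mm]
\item $\dep(u)=\bot$;
\item each edge $ww'$ satisfies $\dep(w)=\dep(w')$, $w\in\deps(w')$ or $w'\in\deps(w)$;
\item each preimage $\dep^{-1}(z)$ induces a forest.
\end{enumerate}
The \emph{ego-rank} $\er(F,u)$ is the least value of $\max_w|\deps(w)|$ over all functions that satisfy them~\cite{st}. We write $\Ego_d$ for the class of rooted graphs of ego-rank at most $d$, and $\hom(\Ego_d)$ for the set of functions $\hom((F,u),\cdot)$ with $(F,u)\in\Ego_d$.

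\paragraph{Bridge-depth}
A \emph{bridge} is an edge that lies on no cycle. A \emph{tree of bridges} of $F$ is a nonempty connected node set all of whose edges are bridges of $F$; single nodes qualify. The maximal trees of bridges partition the nodes, and $T_F(w)$ denotes the one that contains $w$. The \emph{bridge-depth} $\bd(F)$ is $0$ for the empty graph, and is the maximum over the components for a disconnected graph. For connected $F$,
\[
\bd(F)=1+\min\{\bd(F-T)\mid T\text{ is a tree of bridges of }F\}.
\]
This form of the definition is from~\cite[Proposition~3.2]{bjs}, as are the following facts. Bridge-depth is monotone under subgraphs, it is at least the tree-width, and $\bd(F)\leq1$ holds exactly for forests.

\section{Hierarchical Ego GNNs and bridge-depth}\label{sec:main}

We first relate the two parameters.

\begin{restatable}{proposition}{propRank}\label{prop:rank}
Every rooted graph satisfies $\er(F,u)=\bd(F-T_F(u))$. In particular, $\min_u\er(F,u)=\bd(F)-1$.
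\end{restatable}

\begin{example}\label{ex:bowtie}
Two triangles that share one node have ego-rank $1$ when rooted at the shared node, and ego-rank $2$ when rooted elsewhere.
\end{example}

\begin{example}\label{ex:grid}
The $n\times2$ grid has bridge-depth at most $2\lceil\log_2(n+1)\rceil$: delete the two nodes of a middle rung and recurse. The same bound holds for its ego-rank, whatever the root.
\end{example}

Example~\ref{ex:grid} corrects~\cite[Example~5.8]{st}, where the value is given as $n-1$. That value is derived from a normal form for dependency functions~\cite[Lemma~D.5(2)]{st}, which in general cannot be reached without raising the rank. The proof in~\cite[Theorem~5.9]{st} that small ego-rank suffices for counting uses the same normal form. We therefore prove sufficiency independently, as part~2 of our main theorem.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let $d\geq0$.
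\begin{enumerate}
\item $\rho(\HE{d})=\rho(\GML(\down^d))=\rho(\hom(\Ego_d))$.
\item For every $(F,u)\in\Ego_d$, a HE-GNN of depth $d$ with Sum aggregation computes $\hom((F,u),\cdot)$.
\item For every rooted graph $(F,u)\notin\Ego_d$, there are rooted graphs $(G,v)\sim_d(G',v')$ such that $\hom((F,u),(G,v))\neq\hom((F,u),(G',v'))$.
\end{enumerate}
\end{restatable}

All proofs are in the appendix. Informally, a network without marks can count along the tree of bridges at its current node, and it must place a mark to count beyond it. Once a mark is placed, the network can sum over all nodes near the mark. It may therefore continue from any tree of bridges in the rest of the pattern, which gives the recursion for bridge-depth. Part~3 shows that no other use of the marks does better.

The networks in part~2 multiply and divide. On graphs of bounded degree only finitely many vectors occur, so there each combination function can be replaced by a ReLU network.

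For whole graphs, the characterization is as follows.

\begin{restatable}{theorem}{thmGraphs}\label{thm:graphs}
Let $d\geq0$. Then $G\equiv_dG'$ if and only if $\hom(F,G)=\hom(F,G')$ for all graphs $F$ with $\bd(F)\leq d+1$. For every graph $F$ with $\bd(F)>d+1$, there are graphs $G\equiv_dG'$ with $\hom(F,G)\neq\hom(F,G')$.
\end{restatable}

In particular, for every $k\geq1$ the class of graphs of bridge-depth at most $k$ is homomorphism distinguishing closed.

\section{Hierarchical Ego GNNs without a degree bound}\label{sec:uniform}

We now ask which functions a single network can compute on all graphs. For two large families of functions, $\sim_d$-invariance is the only obstacle.

\paragraph{Subgraph counts}
We begin with linear combinations of homomorphism counts.

\begin{restatable}{theorem}{thmLinear}\label{thm:linear}
Let $f=\sum_{i=1}^nc_i\hom((F_i,u_i),\cdot)$, where the rooted graphs $(F_i,u_i)$ are pairwise non-isomorphic and all $c_i$ are nonzero. The following are equivalent:
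\begin{enumerate}
\item $f$ is computed by a HE-GNN of depth $d$;
\item $f$ is $\sim_d$-invariant;
\item $\er(F_i,u_i)\leq d$ for all $i$.
\end{enumerate}
\end{restatable}

By M\"obius inversion, the number of injective homomorphisms from a rooted graph $(F,u)$ is such a combination. Its terms are the loop-free quotients of $(F,u)$. None of them cancels, since the sign of a term depends only on its number of nodes~\cite{cdm}. The least depth that counts copies of $(F,u)$ is therefore the largest ego-rank of a loop-free quotient.

\paragraph{Conjunctive queries}
The degree bound in Theorem~\ref{thm:st} cannot be dropped for all classifiers. A GNN can test whether most neighbors carry a label, which is not first-order definable. We show that it can be dropped for Boolean combinations of \emph{conjunctive queries}, that is, of first-order formulas with one free variable that are built from atoms by $\land$ and $\exists$. This covers all existential-positive formulas and their negations. Call a hybrid formula \emph{positive} if it is built from $\top$, labels and variables by $\land$, $\lor$, $\Diamond$ and $\down$.

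\begin{restatable}{theorem}{thmBoolean}\label{thm:boolean}
Let $\cls$ be defined by a Boolean combination of conjunctive queries, and let $d\geq0$. Over the class of all graphs, the following are equivalent:
\begin{enumerate}
\item $\cls$ is computed by a HE-GNN of depth $d$;
\item $\cls$ is $\sim_d$-invariant;
\item $\cls$ is defined by a Boolean combination of positive $\GML(\down^d)$ sentences;
\item $\cls$ is defined by a $\GML(\down^d)$ sentence.
\end{enumerate}
\end{restatable}

The proof also gives an algorithm that finds the least such $d$ from the queries.

\section{Comparison with other models}\label{sec:comparison}

The separations in this section hold for unlabeled graphs. Each follows from a suitable choice of pattern.

\subsection{Relationship with Individualization-Refinement}

The test WL-IR-$m$ of~\cite{st} runs color refinement, selects the least color shared by several nodes, and branches by individualizing each node of that color. It stops after $m$ individualizations or at a discrete coloring. Two graphs are indistinguishable if the resulting trees, labeled with color histograms, are isomorphic. Soeteman and ten Cate showed that depth-$d$ HE-GNNs subsume WL-IR-$d$. Using graphs from~\cite{rs}, they proved strictness for $d=1$, and they left larger $d$ open. In fact depth one escapes every level.

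\begin{restatable}{theorem}{thmIR}\label{thm:ir}
For every $m\geq0$ there are graphs $G\not\equiv_1G'$ with at most $12\cdot2^m$ nodes that \textup{WL-IR-}$m$ does not distinguish.
\end{restatable}

Thus depth-$d$ HE-GNNs are strictly stronger than WL-IR-$d$ for every $d\geq1$.

\subsection{Relationship with homomorphism count enriched GNNs}

For a finite set $\mathfrak F$ of rooted graphs, an $\mathfrak F$-GNN~\cite{barcelo21} is a GNN whose input also contains the homomorphism counts from $\mathfrak F$. Parts~2 and~3 of Theorem~\ref{thm:main} immediately give the exact cost of simulating it.

\begin{corollary}
If $\mathfrak F\subseteq\Ego_d$, every $\mathfrak F$-GNN is equivalent on all graphs to a HE-GNN of depth $d$. Otherwise some $\mathfrak F$-GNN separates two nodes that no HE-GNN of depth $d$ separates.
\end{corollary}

\subsection{Relationship with higher-order GNNs}

It is shown in~\cite[Theorem~5.11]{st} that $\rho((d+1)\textup{-WL})\subseteq\rho(\HE{d})$, and the inclusion is conjectured there to be strict. For $d=0$ both sides are color refinement. For all $d\geq1$ the conjecture holds, even on connected graphs.

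\begin{restatable}{theorem}{thmWL}\label{thm:wl}
For every $d\geq0$ there are rooted graphs $(G,v)\sim_d(G',v')$ with $O(2^d)$ nodes that are separated by $\mathsf C^3$, and hence by $2$\textup{-WL}.
\end{restatable}

The fact that no fixed depth subsumes $2$-WL can also be deduced from the hierarchy theorem of~\cite{rss}. We include it because it follows from Theorem~\ref{thm:main} in a few lines.

\subsection{Relationship with ordered subgraph aggregation networks}

The ordered subgraph aggregation networks of Qian et al.~\cite{qian} correspond to the test $k$-OSWL. For every $k$-tuple $\bar a$ of nodes, this test runs color refinement with each node $w$ initially colored by the atomic type of $(w,\bar a)$. The final color of $w$ is the multiset of its colors in all these runs, and graphs are compared by their histograms of final colors. The relation between this model and HE-GNNs was left open in~\cite{st}.

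\begin{restatable}{theorem}{thmOSAN}\label{thm:osan}
Let $k\geq1$ and $d\geq0$.
\begin{enumerate}
\item There are graphs $G\not\equiv_1G'$ that $k$\textup{-OSWL} does not distinguish.
\item HE-GNNs of depth $d$ distinguish all pairs of graphs that $k$\textup{-OSWL} distinguishes if and only if $d\geq k+1$.
\end{enumerate}
\end{restatable}

The two models are thus incomparable for $1\leq d\leq k$, and HE-GNNs are strictly stronger on graphs for $d>k$.

\section{Limitations and directions for further research}

\textbf{Subgraph restrictions.} Our inner networks see the whole graph. We have not determined the maximal pattern classes for the variant in~\cite{st} whose inner networks are confined to a ball of fixed radius.

\textbf{Uniform expressive power.} Theorem~\ref{thm:boolean} covers a fragment of first-order logic, and we make no claim for the whole logic. For GNNs with global readout, the expected characterization relative to first-order logic is false~\cite{hw,fk}, and a marked node provides a local form of readout (Lemma~\ref{lem:collect}).

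\textbf{Combination functions.} Our lower bounds hold for arbitrary aggregation and combination functions. The matching counting networks use multiplication and division when the degree is unbounded. The depth needed with more restricted functions remains to be determined.

\clearpage
\appendix

\section*{Missing proofs}

\section{Proofs for section~\ref{sec:main}}

\subsection*{Ego-rank and bridge-depth}

\begin{lemma}\label{lem:attach}
Let $T$ be a tree of bridges of a connected graph $C$, and let $K$ be a component of $C-T$. Exactly one node of $T$, the \emph{attachment} of $K$, has neighbors in $K$. If $T$ is maximal, the attachment has at least two neighbors in $K$.
\end{lemma}
\begin{proof}
Such a node exists because $C$ is connected. Two such nodes would put an edge of $T$ on a cycle. If only one edge leaves $K$, then this edge is a bridge and $T$ is not maximal.
\end{proof}

\propRank*
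\begin{proof}
Call a function $\dep$ on an arbitrary graph $H$ \emph{admissible} if it satisfies (D2) and (D3) and every sequence $\dep(w),\dep(\dep(w)),\dots$ reaches $\bot$. On a rooted graph, (D1)--(D3) imply admissibility: the sequence of the root reaches $\bot$, and by (D2) this property passes along edges. The \emph{height} of $\dep$ is $1+\max_w|\deps(w)|$, or $0$ if $H$ is empty.

We first show, by induction on the height, that $\bd(H)$ is at most the height of any admissible function. Let $T=\dep^{-1}(\bot)$. The sets $D_t=\{w\mid t\in\deps(w)\}$, for $t\in T$, are disjoint and cover $H-T$. By (D2), all neighbors of nodes in $D_t$ lie in $D_t\cup\{t\}$. Hence every simple path between two nodes of $T$ stays in $T$. Since $T$ induces a forest, its intersection with each component of $H$ is empty or a tree of bridges.

On $H-T$, replace all values of $\dep$ that lie in $T$ by $\bot$. This preserves (D2). It also preserves (D3), because no edge joins two different sets $D_t$. The result is admissible and its height is smaller by one. By induction, $\bd(H-T)\leq\max_w|\deps(w)|$, and the claim follows. If $\dep$ witnesses the ego-rank of $(F,u)$, then $u\in T\subseteq T_F(u)$. Thus $\bd(F-T_F(u))\leq\bd(F-T)\leq\er(F,u)$.

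Conversely, let $T$ be a tree of bridges of a connected graph $C$. We show by induction on $|C|$ that some admissible function has $\dep^{-1}(\bot)=T$ and height $1+\bd(C-T)$. By induction, each component $K$ of $C-T$ has an admissible function of height $\bd(K)$. Replace its value $\bot$ by the attachment of $K$, and put $\dep=\bot$ on $T$. Condition (D2) holds by Lemma~\ref{lem:attach}. Condition (D3) holds because different components are not adjacent. Taking $C=F$ and $T=T_F(u)$ gives $\er(F,u)\leq\bd(F-T_F(u))$.

Finally, by monotonicity, the minimum in the definition of $\bd(F)$ is attained at a maximal tree of bridges. This gives the second statement.
\end{proof}

\subsection*{From homomorphism counts to networks}

Zhang et al.~\cite{zhang23} showed that, on connected graphs with a marked node, global aggregation adds no separating power. We need a uniform version of this idea.

\begin{lemma}\label{lem:collect}
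For every $R$ there is a GNN with Sum aggregation that behaves as follows. Given a graph with one marked node $b$ and a real coordinate $f$, it outputs at $b$ the sum of $f$ over all nodes at distance at most $R$ from $b$.
\end{lemma}
\begin{proof}
Let $S_i$ be the set of nodes at distance $i$ from $b$. In $R+1$ layers, every node learns which of $S_0,\dots,S_R$ contains it, if any. A node $w\in S_i$ with $1\leq i\leq R$ also learns the number $p(w)\geq1$ of its neighbors in $S_{i-1}$. Put $g=f$ on $S_R$. For $i=R-1,\dots,0$ and $w\in S_i$, put
\[
g(w)=f(w)+\sum_{w'\in N(w)\cap S_{i+1}}\frac{g(w')}{p(w')}.
\]
To implement this step, store $g/p$ on $S_{i+1}$ and $0$ elsewhere, and sum over neighbors. Each $w'\in S_{i+1}$ contributes to exactly $p(w')$ nodes, so $\sum_{S_i}g=\sum_{S_i}f+\sum_{S_{i+1}}g$. Hence $g(b)$ is the required sum.
\end{proof}

\begin{lemma}\label{lem:count}
Let $(F,u)\in\Ego_d$, and let $\alpha_w$ be a positive $\GML$ formula for each node $w$ of $F$. Let $n(G,v)$ be the number of edge-preserving maps $h:F\to G$ such that $h(u)=v$ and $G,h(w)\models\alpha_w$ for all $w$. Then $n$ is computed by a HE-GNN of depth $d$ with Sum aggregation. Moreover, a positive $\GML(\down^d)$ sentence defines the condition $n>0$.
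\end{lemma}
\begin{proof}
We use induction on $d$, for all label sets at once. Let $T=T_F(u)$, and let $K$ be a component of $F-T$ with attachment $t$. By Proposition~\ref{prop:rank}, we have $1\leq\bd(K)\leq d$, and $K$ has a node $u_K$ with $\er(K,u_K)\leq d-1$. In particular, there are no such components when $d=0$.

Take a fresh label $x$. For $w\in K$, replace $\alpha_w$ by $\alpha_w\land\Diamond x$ if $w$ is adjacent to $t$. The induction hypothesis for $(K,u_K)$ gives a network of depth $d-1$ for the corresponding count $n_K$, and a positive formula $\psi_K$ for $n_K>0$. On $G[x\mapsto b]$, the count $n_K$ vanishes at distance more than $|K|$ from $b$, because $K$ is connected and contains a neighbor of $t$. Keep the coordinate for $x$ and append the layers of Lemma~\ref{lem:collect}. The resulting network of depth $d-1$ outputs at $b$ the number
\[
m_K(b)=\sum_{v\in V(G)}n_K(G[x\mapsto b],v).
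\]
This is the number of ways to extend $t\mapsto b$ to $K$. The inner network runs these networks in parallel, one for each $K$.

Root the tree $T$ at $u$. The outer GNN evaluates the formulas $\alpha_t$ for $t\in T$. It then computes, from the leaves of $T$ upwards,
\[
n_t(b)=[G,b\models\alpha_t]\cdot\prod_{K\text{ attached at }t}m_K(b)\cdot\prod_{t'\text{ child of }t}\ \sum_{b'\in N(b)}n_{t'}(b').
\]
By Lemma~\ref{lem:attach}, every edge of $F$ lies in $T$, lies in some $K$, or joins some $K$ to its attachment. Hence $n_u(v)=n(G,v)$. For the same reason, $n>0$ is defined by $\phi_u$, where
\[
\phi_t=\alpha_t\land\bigwedge_{K\text{ attached at }t}\Big(\down x.\bigvee_{i=0}^{|K|}\underbrace{\Diamond\cdots\Diamond}_{i}\psi_K\Big)\land\bigwedge_{t'\text{ child of }t}\Diamond\phi_{t'}.\qedhere
\]
\end{proof}

\subsection*{From formulas to homomorphism counts}

\begin{lemma}\label{lem:interpolate}
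Let $\mathcal G$ be a finite set of graphs and let $\phi\in\GML(\down^d)$. On the pointed graphs $(G,v)$ with $G\in\mathcal G$, the indicator function of $\phi$ is a real linear combination of functions in $\hom(\Ego_d)$.
\end{lemma}
\begin{proof}
Let $L$ be the space of these linear combinations. Gluing two rooted graphs at their roots multiplies their counts. Attaching a new unlabeled root to the old root by one edge turns a count $f$ into $v\mapsto\sum_{w\in N(v)}f(G,w)$. Neither operation changes the components that remain after deleting the maximal tree of bridges at the root. By Proposition~\ref{prop:rank}, $L$ is therefore closed under products and under sums over neighbors.

We use induction on $\phi$, for all $d$, $\mathcal G$ and label sets at once. One-node patterns handle $\top$ and labels. Negation is $1-f$, and conjunction is a product. For $\Diamond^{\geq k}\psi$, the number of neighbors that satisfy $\psi$ is a function in $L$. It takes finitely many values on $\mathcal G$, so the required indicator is a polynomial in it.

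Let $\phi=\down x.\psi$. Apply the induction hypothesis to $\psi$, with $x$ as a label, and to the graphs $G[x\mapsto v]$ for $G\in\mathcal G$ and $v\in V(G)$. It then suffices to show, for $(H,u)\in\Ego_{d-1}$, that the function
\[
(G,v)\mapsto\hom((H,u),(G[x\mapsto v],v))
\]
lies in $L$. Let $S$ consist of $u$ and all nodes of $H$ labeled $x$. Every homomorphism counted here sends $S$ to $v$. If $S$ contains an edge, the function is zero. Otherwise it equals $\hom((H',u),\cdot)$, where $H'$ is obtained by identifying all of $S$ with $u$ and dropping the label $x$. By Proposition~\ref{prop:rank} and monotonicity,
\[
\er(H',u)\leq\bd(H'-u)=\bd(H-S)\leq\bd(H)\leq\er(H,u)+1\leq d.\qedhere
\]
\end{proof}

\subsection*{Patterns that cannot be counted}

Fix a connected graph $F$ with at least one edge, and a set $U\subseteq V(F)$ of \emph{free} nodes. We use $U=\emptyset$ for results on graphs and $U=\{u\}$ for results on nodes. Let $E(w)$ be the set of edges at $w$. The \emph{fiber} over $w$ is
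\[
V_w=\{(w,\sigma)\mid\sigma\subseteq E(w),\text{ and }|\sigma|\text{ is even unless }w\in U\}.
\]
Its nodes carry the labels of $w$. For $Z\subseteq E(F)$, the graph $G^Z$ has node set $\bigcup_wV_w$. Nodes $(w,\sigma)$ and $(w',\sigma')$ are adjacent when $ww'$ is an edge of $F$ that is not in the symmetric difference $\sigma\sd\sigma'\sd Z$. We write $G^e$ for $G^{\{e\}}$. The projection $\pi(w,\sigma)=w$ is a homomorphism from $G^Z$ to $F$.

The next two lemmas adapt standard facts~\cite{cfi,roberson} to free nodes.

\begin{lemma}\label{lem:move}
Let $D\subseteq V(F)$ be connected, and let the edge $e$ have an end in $D$.
\begin{enumerate}
\item If the edge $e'$ also has an end in $D$, there is an isomorphism $G^e\to G^{e'}$.
\item If $D$ contains a free node, there is an isomorphism $G^e\to G^\emptyset$.
\end{enumerate}
These isomorphisms map each fiber to itself and fix all nodes in fibers over $V(F)\setminus D$.
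\end{lemma}
\begin{proof}
For $(w,\tau)\in V_w$, the map that sends each $(w,\sigma)$ to $(w,\sigma\sd\tau)$ and fixes the other fibers is an isomorphism $G^Z\to G^{Z\sd\tau}$. Take a path $w_1,\dots,w_k$ in $D$ from an end of $e$ to an end of $e'$. Put $e_0=e$, $e_k=e'$, and $e_i=w_iw_{i+1}$ for $0<i<k$. For part~1, apply this map at each $w_i$ with $\tau=\{e_{i-1}\}\sd\{e_i\}$. For part~2, let the path end at a free node, and use $\tau=\{e_{k-1}\}$ in the last step.
\end{proof}

\begin{lemma}\label{lem:parity}
Let $e$ be an edge of $F$.
\begin{enumerate}
\item No homomorphism $h:F\to G^e$ satisfies both $\pi\circ h=\mathrm{id}$ and $h(w)=(w,\emptyset)$ for all $w\in U$.
\item If $U=\emptyset$, then $\hom(H,G^e)\leq\hom(H,G^\emptyset)$ for all graphs $H$, strictly so for $H=F$.
\item If $U=\{u\}$ and $v=(u,\emptyset)$, then $\hom((F,u),(G^e,v))<\hom((F,u),(G^\emptyset,v))$.
\end{enumerate}
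\end{lemma}
\begin{proof}
For part~1, suppose that $h(w)=(w,\sigma_w)$ is such a homomorphism. The edge $e$ lies in exactly one of the sets $\sigma_w$, and every other edge lies in zero or two of them. So $\sum_w|\sigma_w|$ is odd, although each $|\sigma_w|$ is even.

For part~2, fix a homomorphism $g:H\to F$. The homomorphisms $h:H\to G^Z$ with $\pi\circ h=g$ are the solutions of a linear system over $\mathbb F_2$. Its unknowns describe the second components of the values of $h$, and its equations are the parity and adjacency conditions. Only the right-hand side depends on $Z$, and it is zero for $Z=\emptyset$. A linear system has at most as many solutions as its homogeneous version, which has at least one. Summing over $g$ gives the inequality. For $H=F$ it is strict, by part~1 for $g=\mathrm{id}$.

For part~3, restrict to maps $g$ with $g(u)=u$. The condition $h(u)=v$ only adds homogeneous equations, so the same argument applies.
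\end{proof}

We now describe where to keep the edge $e$ so that formulas cannot detect it. Below, $X$ is the set of nodes of $F$ whose fibers may contain marks, $V_w$ contains the current node, and $j$ is the number of binders left. For an induced subgraph $C$ and a node $w\notin C$, we put $T_C(w)=\emptyset$.

\begin{definition}
Let $X\subseteq V(F)$, $w\in V(F)$, $e\in E(F)$ and $j\geq0$. The triple $(X,w,e)$ is \emph{$j$-safe} if there are
\begin{itemize}
\item a component $C$ of $F-X$ with $\bd(C)\geq j+2$, and
\item a component $K$ of $C-T_C(w)$ with $\bd(K)\geq j+1$ that contains an end of $e$.
\end{itemize}
\end{definition}

Note that $K$ is disjoint from $X\cup\{w\}$. We will use the following consequence of the definition of bridge-depth.
\begin{itemize}[leftmargin=9mm]
\item[$(*)$] Let $C$ be a component of $F-X$ with $\bd(C)\geq j+2$, and let $w\in V(F)$. Then some component of $C-T_C(w)$ has bridge-depth at least $j+1$. Since $C$ is connected and has more than one node, $(X,w,e)$ is $j$-safe for some edge $e$ of $C$.
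\end{itemize}
A \emph{marking over $X$} assigns variables to nodes in fibers over $X$. All graphs $G^Z$ have the same nodes, so a marking applies to each of them.

\begin{lemma}\label{lem:safe}
Let $(X,w,e)$ be $j$-safe, let $v\in V_w$, and let $\phi$ be a formula with at most $j$ nested binders. Under every marking of its free variables over $X$, we have $G^\emptyset,v\models\phi$ iff $G^e,v\models\phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all $j$ and all safe triples at once. Let $C$ and $K$ witness safety. Atoms and Boolean connectives are immediate.

Let $\phi=\down x.\psi$, so that $j\geq1$. The connected set $K$ lies in a component $C'$ of $F-(X\cup\{w\})$, and $\bd(C')\geq\bd(K)\geq j+1$. Since $w\notin C'$, the triple $(X\cup\{w\},w,e)$ is $(j-1)$-safe, with $C'$ in both roles. Extend the marking by $x\mapsto v$ and apply the induction hypothesis.

Let $\phi=\Diamond^{\geq k}\psi$, and fix a neighbor $w'$ of $w$ in $F$. It suffices to show that the number of neighbors of $v$ in $V_{w'}$ that satisfy $\psi$ is the same in $G^\emptyset$ and $G^e$. We claim:
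\begin{center}
there is an edge $e'\neq ww'$ with an end in $K$ such that $(X,w',e')$ is $j$-safe.
\end{center}
Assume the claim. Lemma~\ref{lem:move} with $D=K$ gives an isomorphism $G^e\to G^{e'}$ that preserves fibers and fixes $v$ and all marks. So we may count in $G^{e'}$ instead of $G^e$. As $e'\neq ww'$, the node $v$ has the same neighbors in $V_{w'}$ in the graphs $G^{e'}$ and $G^\emptyset$. By induction, each of them satisfies $\psi$ in one graph iff it does in the other.

To prove the claim, put $T=T_C(w)$ and $T'=T_C(w')$. There are three cases.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item $w\notin C$. Then $K=C$. Let $e'$ be the edge of $C$ that $(*)$ provides for $w'$. It differs from $ww'$ because $w\notin C$.
\item $w\in C$ and $w'\notin K$. The set $T'$ is empty, or equals $T$, or is a connected subset of $C-T$ that contains $w'$. In each case it is disjoint from $K$. Hence $K$ lies in a component of $C-T'$, and this component has bridge-depth at least $j+1$. Take $e'=e$. It differs from $ww'$ because neither $w$ nor $w'$ is in $K$.
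\item $w\in C$ and $w'\in K$. Then $T'$ is disjoint from $T$, so $T'\subseteq K$. By $(*)$, some component $K'$ of $C-T'$ has bridge-depth at least $j+1$. By Lemma~\ref{lem:attach}, at least two edges join $T'$ to $K'$. Let $e'$ be one of them other than $ww'$. It has an end in $T'\subseteq K$ and an end in $K'$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:histogram}
Let $e$ have an end in a component $C$ of $F-X$ with $\bd(C)\geq j+2$. Under every marking over $X$, each formula with at most $j$ nested binders holds at equally many nodes of $G^\emptyset$ and of $G^e$.
\end{corollary}
\begin{proof}
We count in each fiber $V_w$ separately. By $(*)$, the triple $(X,w,e')$ is $j$-safe for some edge $e'$ of $C$. Lemma~\ref{lem:move} with $D=C$ lets us replace $e$ by $e'$, and then Lemma~\ref{lem:safe} applies.
\end{proof}

A rooted graph of ego-rank $d+1$ can have bridge-depth only $d+1$, as in Example~\ref{ex:bowtie}. Then no triple is $d$-safe. The free root handles this case: when a formula enters the critical component without placing a mark, the twisted edge can be removed through the root.

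\begin{lemma}\label{lem:root}
Suppose $\er(F,u)>d$. Let $U=\{u\}$ and $v=(u,\emptyset)$. Then $(G^\emptyset,v)\sim_d(G^e,v)$ for some edge $e$.
\end{lemma}
\begin{proof}
Let $T=T_F(u)$. By Proposition~\ref{prop:rank}, some component $K$ of $F-T$ has $\bd(K)\geq d+1$. Let $e$ be an edge with an end in $K$. We show by induction on sentences $\phi\in\GML(\down^d)$ that $G^\emptyset$ and $G^e$ agree on $\phi$ at every node $a\in V_w$ with $w\notin K$. This includes $a=v$. Atoms and Boolean connectives are immediate.

Let $\phi=\down x.\psi$, so that $d\geq1$. The component of $F-w$ that contains $K$ has bridge-depth at least $d+1$. Hence $(\{w\},w,e)$ is $(d-1)$-safe, and Lemma~\ref{lem:safe} applies to $\psi$ with the marking $x\mapsto a$.

Let $\phi=\Diamond^{\geq k}\psi$. For each neighbor $w'$ of $w$, we again compare the numbers of neighbors of $a$ in $V_{w'}$ that satisfy $\psi$. If $w'\notin K$, then $e\neq ww'$. So these neighbors are the same in both graphs, and the induction hypothesis applies to them.

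If $w'\in K$, then $w\in T$ is the attachment of $K$. By Lemma~\ref{lem:attach}, an edge $e'\neq ww'$ joins $w$ to $K$. By Lemma~\ref{lem:move}(1) with $D=K$, we may count in $G^{e'}$ instead of $G^e$. The node $a$ has the same neighbors in $V_{w'}$ in $G^{e'}$ and in $G^\emptyset$. By Lemma~\ref{lem:move}(2) with $D=T$, some isomorphism $G^{e'}\to G^\emptyset$ fixes each of these neighbors. So each of them satisfies the sentence $\psi$ in one graph iff it does in the other.
\end{proof}

\subsection*{The characterizations}

\thmMain*
\begin{proof}
Part~2 is Lemma~\ref{lem:count}, with $\alpha_w$ the conjunction of the labels of $w$. It implies $\rho(\HE{d})\subseteq\rho(\hom(\Ego_d))$. Lemma~\ref{lem:interpolate}, applied to the two graphs being compared, gives $\rho(\hom(\Ego_d))\subseteq\rho(\GML(\down^d))$. With Theorem~\ref{thm:st}, this proves part~1.

For part~3, take the pointed graphs of Lemma~\ref{lem:root}. Their counts differ by Lemma~\ref{lem:parity}(3). Restricting each graph to the component of $v$ changes neither these counts nor the sentences true at $v$.
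\end{proof}

\thmGraphs*
\begin{proof}
Suppose $G\equiv_dG'$ and $\bd(F)\leq d+1$. Counts multiply over the components of $F$, so assume that $F$ is connected. By Proposition~\ref{prop:rank}, some root $u$ has $(F,u)\in\Ego_d$. By Theorem~\ref{thm:main}(2), for each number $c$ the test $\hom((F,u),\cdot)=c$ is in $\HE{d}$. It thus accepts equally many nodes in both graphs. Summing the rooted counts over all nodes gives $\hom(F,G)=\hom(F,G')$.

Conversely, let $\phi\in\GML(\down^d)$. Apply Lemma~\ref{lem:interpolate} to $\{G,G'\}$ and sum over the nodes of each graph. In both graphs, the number of nodes that satisfy $\phi$ is given by the same linear combination of counts $\hom(F,\cdot)$. Every pattern in it has $\bd(F)\leq d+1$ by Proposition~\ref{prop:rank}.

For the last statement, let $F_0$ be a component of $F$ with $\bd(F_0)\geq d+2$. Build $G^\emptyset$ and $G^e$ over $F_0$, with $U=\emptyset$. Corollary~\ref{cor:histogram} with $X=\emptyset$ gives $G^\emptyset\equiv_dG^e$. Add a disjoint copy of $F$ to each, obtaining $G\equiv_dG'$. By Lemma~\ref{lem:parity}(2), every component $H$ of $F$ satisfies $\hom(H,G)\geq\hom(H,G')>0$, and the first inequality is strict for $H=F_0$. Hence $\hom(F,G)>\hom(F,G')$.
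\end{proof}

\section{Proofs of uniform characterizations in section~\ref{sec:uniform}}

\thmLinear*
\begin{proof}
Theorem~\ref{thm:main}(2) gives $3\Rightarrow1$, and $1\Rightarrow2$ was noted in Section~\ref{sec:background}. For $2\Rightarrow3$ we use the product argument of~\cite{cdm,seppelt}.

In the product $G\times H$, two pairs are adjacent if they are adjacent in both coordinates, and a pair carries the labels common to its entries. Homomorphism counts into a product multiply. Let $(G,v)\sim_d(G',v')$. By Theorem~\ref{thm:main}(1), every pointed graph $(H,w)$ then satisfies $(G\times H,(v,w))\sim_d(G'\times H,(v',w))$. The invariance of $f$ gives
\[
\sum_ic_i\big(\hom((F_i,u_i),(G,v))-\hom((F_i,u_i),(G',v'))\big)\cdot\hom((F_i,u_i),(H,w))=0.
\]
The functions $\hom((F_i,u_i),\cdot)$ are linearly independent, by Lov\'asz's argument~\cite{lovasz}. Indeed, consider the matrix of homomorphism counts between all isomorphism types of pointed graphs up to a given size. Factoring each homomorphism through its image writes this matrix as $SDI$. Here $S$ counts homomorphisms that are surjective on nodes, edges and labels, $I$ counts injective homomorphisms, and $D$ is diagonal with entries $1/|\mathrm{Aut}|$. Under suitable orderings, $S$ and $I$ are triangular with positive diagonal, so the matrix is invertible.

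Hence every difference in the display is zero. So each $\hom((F_i,u_i),\cdot)$ is $\sim_d$-invariant, and Theorem~\ref{thm:main}(3) gives $\er(F_i,u_i)\leq d$.
\end{proof}

The next proof applies the parity construction to a core, an idea used for tree-width and tree-depth in~\cite{abd,rossman}.

\thmBoolean*
\begin{proof}
The implications $3\Rightarrow4\Rightarrow1\Rightarrow2$ follow from Theorem~\ref{thm:st}. Assume~2. For a pointed graph $(F,u)$, let $q_{F,u}$ be the indicator of $\hom((F,u),\cdot)>0$. After eliminating equalities, every satisfiable conjunctive query defines some $q_{F,u}$. So $\cls$ is a Boolean combination of such functions.

We may assume that all these patterns are connected. To see this, let $H$ be their disjoint union. Adding a disjoint copy of $H$ to an input $(G,v)$ does not change $\cls$, by~2. On the enlarged graph, $q_{F,u}$ equals $1$ exactly when the component of $u$, rooted at $u$, maps to $(G,v)$.

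The product of two functions $q_{F,u}$ is the function of the two patterns glued at their roots. The constant $1$ is the function of a single unlabeled node. Expanding the Boolean combination therefore gives
\[
\cls=\sum_ic_i\,q_{F_i,u_i}
\]
with rooted graphs $(F_i,u_i)$. Replace each pattern by its \emph{core}: a smallest induced subgraph that contains the root and to which the pattern maps. This does not change its function. A core is connected, and its endomorphisms are bijective, hence automorphisms. After collecting terms, all $c_i$ are nonzero and the existence of homomorphisms partially orders the patterns.

Let $g$ be the sum of the terms whose pattern has ego-rank greater than $d$. By Lemma~\ref{lem:count}, the functions $q_{F_i,u_i}$ in the other terms are defined by positive $\GML(\down^d)$ sentences. In particular, $g$ is $\sim_d$-invariant. It suffices to show that $g$ has no terms, since $\cls$ is then a function of the truth values of those sentences.

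Otherwise, choose a term $c\,q_{F,u}$ of $g$ such that no other pattern of $g$ maps to $(F,u)$. Take $(G^\emptyset,v)\sim_d(G^e,v)$ from Lemma~\ref{lem:root}. Both map to $(F,u)$ by $\pi$, so all other terms of $g$ vanish on both. The map $w\mapsto(w,\emptyset)$ shows that $q_{F,u}(G^\emptyset,v)=1$. If $h:(F,u)\to(G^e,v)$ were a homomorphism, then $\pi\circ h$ would be an automorphism, and $h\circ(\pi\circ h)^{-1}$ would contradict Lemma~\ref{lem:parity}(1). Thus $g(G^\emptyset,v)=c\neq0=g(G^e,v)$, contradicting invariance.
\end{proof}

\section{Proofs of relations with other models in section~\ref{sec:comparison}}

\subsection*{5.1. Individualization-Refinement}

Write $G\approx_0G'$ if every $\GML$ formula holds at equally many nodes of $G$ and $G'$. Write $G\approx_{j+1}G'$ if $G\approx_0G'$ and there is a bijection $\beta:V(G)\to V(G')$ such that $G[x\mapsto b]\approx_jG'[x\mapsto\beta(b)]$ for all $b$, where $x$ is fresh. In that case $b$ and $\beta(b)$ satisfy the same $\GML$ formulas $\phi$, as one sees by counting the nodes that satisfy $x\land\phi$.

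\begin{lemma}\label{lem:flat}
For every $m\geq0$ there are unlabeled graphs with at most $12\cdot2^m$ nodes such that $G\approx_mG'$ and $G\not\equiv_1G'$.
\end{lemma}
\begin{proof}
Let $F_m$ be a path with $2^m$ nodes in which every node forms a triangle with two additional nodes of its own. The path is a tree of bridges, and deleting it leaves a matching. So $\bd(F_m)=2$. Build $G^\emptyset$ and $G^e$ over $F_m$, with $U=\emptyset$. The fibers over path nodes have at most $8$ nodes and the others have $2$, which gives the size bound. Lemma~\ref{lem:parity}(2) and Theorem~\ref{thm:graphs} give $G^\emptyset\not\equiv_1G^e$.

We prove the following by induction on $j$. If $e$ is an edge of a copy $D$ of $F_j$ in $F_m-X$, then $G^\emptyset\approx_jG^e$ under every marking over $X$. The case $j=m$ and $X=\emptyset$ proves the lemma.

The component of $F_m-X$ that contains $D$ has a cycle, so its bridge-depth is at least $2$. Hence $\approx_0$ holds by Corollary~\ref{cor:histogram}. Let $j>0$. Then $D$ contains two disjoint copies of $F_{j-1}$. For each $w\in V(F_m)$, choose one that avoids $w$, and an edge $e_w$ of it. Lemma~\ref{lem:move} gives an isomorphism $\iota_w:G^{e_w}\to G^e$ that preserves fibers and fixes all marks. Define a bijection $\beta$ by $\beta(b)=\iota_w(b)$ for $b\in V_w$. The induction hypothesis for $X\cup\{w\}$ gives
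\[
G^\emptyset[x\mapsto b]\approx_{j-1}G^{e_w}[x\mapsto b]\cong G^e[x\mapsto\beta(b)].\qedhere
\]
\end{proof}

\thmIR*
\begin{proof}
By Lemma~\ref{lem:flat}, it suffices to show that $G\approx_mG'$ implies isomorphic WL-IR trees. Regard the nodes individualized so far as marked by distinct labels. On graphs of a fixed size, the current color of a node is determined by the $\GML$ formulas it satisfies in the marked graph, since it arises from the labels and marks by steps of color refinement.

Suppose that the two marked graphs are related by $\approx_j$ and that $j$ individualizations remain. Then their color histograms agree. So either both runs stop, or both select the same color. In the second case, $\beta$ matches the nodes of that color, and matched branches are related by $\approx_{j-1}$. The claim follows by induction on $j$.
\end{proof}

\subsection*{5.3. Higher-order GNNs}

\thmWL*
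\begin{proof}
Let $Q_j$ be the chain of $n=2^{j+1}-1$ triangles $c_{i-1}b_ic_i$, for $1\leq i\leq n$. It has no bridges, so its trees of bridges are single nodes. For $j\geq1$ it contains two disjoint copies of $Q_{j-1}$, one on each side of the middle triangle. Hence $\bd(Q_j)\geq1+\bd(Q_{j-1})$, and so $\bd(Q_j)\geq j+2$.

By Proposition~\ref{prop:rank}, $\er(Q_d,c_0)>d$. Theorem~\ref{thm:main}(3) gives rooted graphs $(G,v)\sim_d(G',v')$ with different counts from $(Q_d,c_0)$. They have $O(2^d)$ nodes, since $Q_d$ has degree at most $4$. The count at $v$ is $h_n(v)$, where $n=2^{d+1}-1$, $h_0=1$, and
\[
h_{i+1}(v)=\sum_{w\in N(v)}|N(v)\cap N(w)|\cdot h_i(w).
\]
By induction on $i$, each value of $h_i$ is definable in $\mathsf C^3$ on graphs of bounded size. So $\mathsf C^3$ separates the two rooted graphs.
\end{proof}

\subsection*{5.4. Ordered subgraph aggregation networks}

The next lemma is a version of~\cite[Theorem~5.3]{st} without cell selection. We derive it from Theorem~\ref{thm:graphs}.

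\begin{lemma}\label{lem:toflat}
If $G\equiv_jG'$, then $G\approx_jG'$.
\end{lemma}
\begin{proof}
We use induction on $j$, for all label sets at once. Clearly $G\approx_0G'$. Let $j\geq1$. For a graph $H$ with labels in $P\cup\{x\}$ and $\bd(H)\leq j$, put $f_H(b)=\hom(H,G[x\mapsto b])$ for $b\in V(G)$, and likewise for $b\in V(G')$.

Obtain $H'$ from $H$ by adding a new node, identifying all nodes labeled $x$ with it, and dropping $x$. If this creates a loop, then $f_H=0$. Otherwise $\bd(H')\leq j+1$, and the sums of $f_H$ over $V(G)$ and over $V(G')$ are $\hom(H',G)$ and $\hom(H',G')$. These are equal by Theorem~\ref{thm:graphs}.

The span of the functions $f_H$ on the finite set $V(G)\sqcup V(G')$ contains the constants, by taking $H$ empty. It is closed under products, by taking disjoint unions. By interpolation, it contains the indicator of each class of nodes on which all $f_H$ agree. Each such class therefore has equally many nodes in $G$ and in $G'$. Let $\beta$ be a bijection that respects these classes. Theorem~\ref{thm:graphs} gives $G[x\mapsto b]\equiv_{j-1}G'[x\mapsto\beta(b)]$ for all $b$, and the induction hypothesis applies.
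\end{proof}

\thmOSAN*
\begin{proof}
We first show that $k$-OSWL does not distinguish graphs with $G\approx_{k+1}G'$. The first bijection matches each node $v$ with a node $v'$. For this pair, the next $k$ rounds give a bijection $\bar a\mapsto\bar a'$ of $k$-tuples such that the graphs marked with $v\bar a$ and $v'\bar a'$ are related by $\approx_0$. Then $\bar a$ and $\bar a'$ have the same atomic type, and $v$ and $v'$ satisfy the same $\GML$ formulas in the marked graphs. So $v$ and $v'$ get the same color in the runs for $\bar a$ and $\bar a'$, and hence the same final color.

Part~1 now follows from Lemma~\ref{lem:flat} with $m=k+1$. The ``if'' direction of part~2 follows from Lemma~\ref{lem:toflat}.

For the ``only if'' direction, let $H$ consist of a clique on $y_1,\dots,y_{k+2}$ and a node $z$ adjacent to $y_k$ and $y_{k+1}$. Let $F$ consist of two copies of $H$ glued at $z$. The graph $F$ has no bridges. Deleting any one node leaves a clique on $k+2$ nodes, which has tree-width $k+1$. Hence $\bd(F)\geq k+2$. By Theorem~\ref{thm:graphs}, there are graphs $G\equiv_kG'$ with $\hom(F,G)\neq\hom(F,G')$.

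It remains to show that $k$-OSWL determines $\hom(F,G)$. Consider the homomorphisms $(H,z)\to(G,v)$ that send $y_1,\dots,y_k$ to a given tuple $\bar a$. There are none unless the entries of $\bar a$ are pairwise adjacent and $v$ is adjacent to $a_k$. In that case they correspond to the walks $v,b,c$ in which $b$ and $c$ are adjacent to all entries of $\bar a$. Their number is determined by the color of $v$ in the run for $\bar a$. Summing over $\bar a$, the final color of $v$ determines $\hom((H,z),(G,v))$. The histogram of final colors therefore determines
\[
\hom(F,G)=\sum_{v\in V(G)}\hom((H,z),(G,v))^2.
\]
So $k$-OSWL distinguishes $G$ from $G'$, while no HE-GNN of depth at most $k$ does.
\end{proof}

\end{document}
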